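\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Quantized distributed gradient descent under the PL condition]{A sharp convergence radius for the quantized distributed gradient descent with constant stepsizes under the Polyak--\L ojasiewicz condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

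\begin{abstract}
We study the quantized distributed gradient descent when neither the local costs nor their average are assumed convex. For constant stepsizes and a strongly convex aggregate cost, Choi and Lee proved exponential convergence to a neighborhood of the optimizer. We show that such an estimate holds, uniformly in the initial state, exactly when the aggregate cost satisfies the Polyak--\L ojasiewicz (PL) inequality and the local gradients are bounded on its set of minimizers. For a unique minimizer we determine the worst-case radius up to an absolute constant, on every network and for quantizers with absolute or relative error. The leading noise term is inversely proportional to the number of agents, and the loss of strong convexity multiplies it by the condition number. We also prove that the stepsize strategy of Choi and Lee converges at the mean-square rate $k^{-1/2}$ for all smooth local costs with a PL aggregate.
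\end{abstract}

\maketitle

\section{Introduction}

Consider $N\ge2$ agents who communicate over a network in order to solve
\[
\min_{x\in\R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x),
\]
where only agent $i$ can evaluate $f_i$. Problems of this form arise in control, estimation and machine learning, and the basic method for them is the distributed gradient descent \cite{NO}. When bandwidth is limited the states must be quantized before they are sent, and the resulting errors accumulate unless the averaging step is damped \cite{DMR,RMHP}.

Our subject is the damped method of \cite{RMHP}, the quantized distributed gradient descent (QDGD):
\begin{equation}\label{qdgd}
x_i(k+1)=(1-\ep+\ep w_{ii})x_i(k)+\ep\sum_{j\ne i}w_{ij}Q(x_j(k))-\alpha\ep\nabla f_i(x_i(k)).
\end{equation}
Here $W=(w_{ij})$ is a mixing matrix and $Q$ is a random mapping. As in \cite{LM}, we describe $Q$ by
\begin{equation}\label{quant}
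\E\,Q(x)=x,\qquad \E\|Q(x)-x\|^2\le(\sigma+\omega\|x\|)^2 .
\end{equation}
This contains the quantization of \emph{type 1} ($\omega=0$) and of \emph{type 2} ($\sigma=0$).

Most results on \eqref{qdgd} for smooth costs require every $f_i$ to be strongly convex. In that setting, the work \cite{RMHP} obtained the mean-square rate $O(k^{-\delta})$ for each $\delta<1/2$, and \cite{RTM} reached $O(k^{-1/2})$. The works \cite{LM,M} treat constant and stagewise stepsizes with noisy communication. The closest work to ours is that of Choi and Lee \cite{CL}, who assume strong convexity only for $f$. Their main theorem states that the mean-square error decreases exponentially to a level
\begin{equation}\label{old}
O\big(\alpha^2+\sigma^2\ep+\sigma^2\ep/\alpha\big),
\end{equation}
with constants depending on the initial state. They also propose a rule for decreasing the stepsizes, which they test numerically.

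Under the PL inequality $\|\nabla f\|^2\ge2\mu(f-\min f)$, convergence is known for methods with auxiliary variables, such as gradient tracking \cite{XKK} and compressed or quantized primal-dual methods \cite{SRCB,YZ}. Such methods can be more accurate than \eqref{qdgd}. Their analysis uses the auxiliary variables to cancel the differences between the local gradients, so it does not apply to \eqref{qdgd}.

We determine which costs admit an estimate like \eqref{old}, and how large the neighborhood is. Let $L$ be the smoothness constant and $\kappa=L/\mu$. In the simplest case, with a PL aggregate, a unique minimizer, symmetric $W$ and type 1 quantization, our bound on the limiting mean-square error is at most an absolute constant times
\begin{equation}\label{new}
\kappa^2\|\mathbf d\|_N^2\,\alpha^2+\kappa^2\mathcal K\,\sigma^2\ep+\frac{\kappa}{N\mu}\,\frac{\sigma^2\ep}{\alpha}.
\end{equation}
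Here $\mathbf d$ measures the heterogeneity of the costs, and $\mathcal K$ is an average of the inverse nonzero eigenvalues of $I-W$. Our results are the following.
\begin{itemize}
\item Theorem \ref{upper} gives the general form of \eqref{new}. If $f$ is strongly convex, the factor $\kappa$ in the last term disappears, and the result sharpens the radius of \cite{CL} on a larger range of stepsizes.
\item Theorem \ref{lower} gives a matching lower bound for PL costs, on every network and for every choice of the local gradients at the minimizer. It is attained in high dimension by the ordinary dithered quantizer.
\item Theorem \ref{iff} shows that our hypotheses on the costs are necessary.
\item Theorem \ref{strategy} proves convergence of the stepsize rule of \cite{CL} with no bound on the heterogeneity or on the set of minimizers.
\end{itemize}

Several ingredients are known. The descent inequality for PL costs is used as in \cite{KNS}. The factor $1/N$ is familiar from decentralized stochastic gradient methods \cite{KL,VMD,XKK}, and quantities like $\mathcal K$ govern noisy consensus \cite{JO}. The necessity of the PL inequality for linear convergence of centralized gradient descent appears in \cite{AKZ}.

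The results are stated in Section \ref{s2}. Section \ref{s3} contains estimates for the disagreement and for the average of the states, and Section \ref{s4} contains the proofs of the theorems. Section \ref{s5} gives examples.

\section{Main Result}\label{s2}

We first fix the assumptions and the notation.

\begin{ass}\label{a1}
Each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.
\end{ass}

\begin{ass}\label{a2}
The set $X_*$ of minimizers of $f$ is nonempty, and for some $\mu\in(0,L]$,
\[
\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f_*)\quad\text{for all }x,\qquad f_*:=\min f.
\]
\end{ass}

\noindent This holds if $f$ is $\mu$-strongly convex. It implies
\begin{equation}\label{qg}
\dist(x,X_*)^2\le\frac2\mu(f(x)-f_*)\le\kappa\dist(x,X_*)^2 .
\end{equation}
The second inequality follows from smoothness. The first is the quadratic growth property \cite[Theorem 2]{KNS}: along the gradient flow, $\sqrt{f-f_*}$ drops by at least $\sqrt{\mu/2}$ per unit length.

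\begin{ass}\label{a3}
The matrix $W$ is nonnegative and doubly stochastic, and its spectral gap $\lambda:=1-\|W-\frac1N\one\one^\top\|$ is positive. Symmetry is not required.
\end{ass}

\begin{ass}\label{a4}
The initial state is deterministic. Given the history $\cF_k$ up to the states $x_j(k)$, the errors $\xi_j(k)=Q(x_j(k))-x_j(k)$ are independent, have mean zero, and satisfy $\E[\|\xi_j(k)\|^2|\cF_k]\le(\sigma+\omega\|x_j(k)\|)^2$.
\end{ass}

\noindent Independence between agents can be dropped at the cost of a larger radius; see Remark \ref{dep}.

Bold letters denote matrices with one row for each agent, and $\nabla F(\x)$ has rows $\nabla f_i(x_i)$. We write $\bar x=\frac1N\sum_ix_i$ and, for $s\in\R^N$,
\[
\|\x\|_N^2=\frac1N\sum_i\|x_i\|^2,\qquad |s|_1=\frac1N\sum_i|s_i|,\qquad |s|_2^2=\frac1N\sum_is_i^2 .
\]
Set $\Pi=I-\frac1N\one\one^\top$ and $P=(1-\ep)I+\ep W$. We study
\begin{equation}\label{vec}
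\x(k+1)=P\x(k)-\alpha\ep\nabla F(\x(k))+\ep B\bxi(k)
\end{equation}
for two choices of $B$. The choice $B=W-\diag(w_{ii})$ gives \eqref{qdgd}, and $B=W$ gives the vector form analyzed in \cite{CL}. In both cases $\|B\|\le1$ and $b:=B^\top\one\in[0,1]^N$. The matrices $P$ and $\Pi$ commute, and
\begin{equation}\label{mix}
\|P^l\Pi\|\le(1-\ep\lambda)^l\qquad\text{for }0<\ep\le1 .
\end{equation}

To measure the error we take
\begin{equation}\label{pl}
\Psi(x)=\frac2\mu(f(x)-f_*),\qquad\chi=\kappa .
\end{equation}
If $f$ is $\mu$-strongly convex with minimizer $x_*$, we may take instead
\begin{equation}\label{sc}
\Psi(x)=\|x-x_*\|^2,\qquad\chi=1 .
\end{equation}
In either case put
\[
A_k=\E\,\Psi(\bar x(k)),\qquad U_k=\E\|\Pi\x(k)\|_N^2,\qquad\cE_k=(A_k+U_k)^{1/2}.
\]
By \eqref{qg} we have $\E\dist(\x(k))^2\le\cE_k^2$, where
\[
\dist(\x)^2:=\min_{p\in X_*}\frac1N\sum_i\|x_i-p\|^2=\dist(\bar x,X_*)^2+\|\Pi\x\|_N^2 .
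\]

\subsection{Theoretical estimates}
Fix $x_*\in X_*$ and let $g_i=\nabla f_i(x_*)$. Since $\sum_ig_i=0$, there is a unique $\mathbf d$ with $(I-W)\mathbf d=\mathbf g$ and $\sum_id_i=0$. Let
\[
G=\sup_{p\in X_*}\Big(\frac1N\sum_i\|\nabla f_i(p)-g_i\|^2\Big)^{1/2},\qquad
\sigma_*=\sup_{p\in X_*}(\sigma+\omega\|p\|).
\]
Thus $G=0$ if the minimizer is unique, and $\sigma_*=\sigma$ for type 1. With $e_1,\dots,e_N$ the standard basis of $\R^N$, define
\[
m_0=\frac{\chi\ep}{N\alpha\mu},\qquad
m_i=\ep^2\sum_{l\ge0}\|e_i^\top P^l\Pi B\|^2,\qquad
m_*=\ep^2\sum_{l\ge0}\max_j\|P^l\Pi Be_j\|^2 .
\]
By \eqref{mix}, each of $m_1,\dots,m_N,m_*$ is at most $\ep/\lambda$. Finally, set $s_i=\alpha\|d_i\|+\sigma_*\sqrt{m_i}$ for $1\le i\le N$, and
\begin{equation}\label{radius}
R=\kappa|s|_1+|s|_2+\sigma_*|b|_2\sqrt{m_0}+\frac{2\kappa\alpha G}{\lambda}.
\end{equation}

\begin{theorem}\label{upper}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and that $G$ and $\sigma_*$ are finite. Let
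\begin{equation}\label{step}
0<\ep\le1,\qquad0<\alpha\le\frac{\lambda}{4\kappa L},
\end{equation}
and
\begin{equation}\label{rel}
\omega\sqrt{m_0}\le\frac12,\qquad\omega\kappa\sqrt{m_*}\le\frac1{10}.
\end{equation}
Then, with the choice \eqref{pl}, and also with \eqref{sc} if $f$ is $\mu$-strongly convex,
\[
\cE_k\le7\Big(1-\frac{\alpha\ep\mu}{8}\Big)^k\cE_0+12R\qquad\text{for all }k\ge0 .
\]
\end{theorem}

Condition \eqref{rel} is empty for type 1. To compare the theorem with \cite{CL}, let $f$ be strongly convex, $\chi=1$ and $\ep\le1$. The conditions of \cite[Theorem 2.1]{CL} imply $\alpha\le0.23\lambda/(\kappa L)$ and, for type 2, $\ep\omega^2\le\min\{\alpha\mu/2,\lambda/(128\kappa^2)\}$. Hence they imply \eqref{step} and \eqref{rel}. Their further condition $\ep\le\alpha$ is not needed here.

For $G=0$, formula \eqref{radius} gives, with an absolute constant $C$,
\begin{equation}\label{simple}
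R^2\le C\Big(\kappa^2\alpha^2\|\mathbf d\|_N^2+\frac{\kappa^2\sigma_*^2}{N}\sum_{i=1}^Nm_i+\frac{\chi\sigma_*^2\ep}{N\mu\alpha}\Big).
\end{equation}
For type 1, the corresponding terms of \cite[Theorem 2.2]{CL} are, in our normalization, at least of the orders $\kappa^2\alpha^2\|\mathbf g\|_N^2/\lambda^2$, $\kappa^2\sigma^2\ep/\lambda$ and $\sigma^2\ep/(\mu\alpha)$. The first two terms of \eqref{simple} are no larger than these, and for $\chi=1$ the third is smaller by the factor $N$. Moreover, $R$ does not depend on the initial state. Our numerical constants, including the $1/8$ in the rate, are not optimized and can be worse than those of \cite{CL}.

We next show that $R$ is the correct radius. Fix $W$, $B$, $\mu$, $L$, $\sigma$, $\omega$, the value of $\|x_*\|$, and vectors $g_i$ with zero sum. By an \emph{instance} we mean an initial state together with costs on some $\R^n$ that satisfy Assumptions \ref{a1} and \ref{a2}, have a unique minimizer $x_*$ of the given norm, and satisfy $\nabla f_i(x_*)=g_i$. The $g_i$ are padded with zeros as needed. For given stepsizes, all instances have the same $R$.

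The \emph{dithered quantizer} \cite{GS} is
\begin{equation}\label{dither}
Q(x)=\Delta\big(\operatorname{round}(x/\Delta+\upsilon)-\upsilon\big),\qquad\Delta=\sqrt{12/n}\,(\sigma+\omega\|x\|),
\end{equation}
where $\upsilon$ is uniform on $[-\frac12,\frac12]^n$, and $Q(x)=x$ if $\Delta=0$. Its error is uniform on $[-\frac\Delta2,\frac\Delta2]^n$ for every $x$, so it satisfies \eqref{quant}.

\begin{theorem}\label{lower}
Suppose that Assumption \ref{a3} and \eqref{step} hold, and let $\chi=\kappa\ge8$.
\begin{enumerate}
\item For the quantizer \eqref{dither} there are instances in all large dimensions $n$, with $\cE_0$ bounded independently of $n$, such that for every $T$,
\[
\lim_{n\to\infty}\mathbb P\Big(\min_{k\le T}\dist(\x(k))\ge\frac{R}{500}\Big)=1 .
\]
\item There are a single instance and a quantizer satisfying \eqref{quant} such that, almost surely, $\dist(\x(k))\ge R/500$ for all $k\ge0$.
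\item Let $B=W$, $\sigma=0$, $x_*=0$ and $\mathbf g=0$, so that $R=0$. Suppose that $\omega\sqrt{m_0}\ge240$, or that $W$ is invariant under a transitive group of permutations of the agents and $\omega\kappa\sqrt{m_*}\ge240$. Then \textup{(1)} and \textup{(2)} hold with a positive number in place of $R$.
\end{enumerate}
\end{theorem}

Parts (1) and (2) show that the factor $\chi=\kappa$ is a real difference between PL and strongly convex costs. By part (3), for $B=W$ the first condition in \eqref{rel} is necessary up to a constant on every network, and the second is necessary on transitive networks. We make no claim of sharpness for the term containing $G$. However, the finiteness of $G$ cannot be dropped, and neither can the PL inequality.

\begin{theorem}\label{iff}
Suppose that Assumptions \ref{a1} and \ref{a3} hold and that $X_*\ne\emptyset$. The following are equivalent.
\begin{enumerate}
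\item Assumption \ref{a2} holds for some $\mu$, and $G<\infty$.
\item There are $C,c,\bar\alpha>0$ such that
\[
\E\dist(\x(k))^2\le C\Big(e^{-c\alpha\ep k}\dist(\x(0))^2+\alpha^2+\frac{\sigma^2\ep}{\alpha}\Big)
\]
for all $k\ge0$, $\alpha\in(0,\bar\alpha]$, $\ep\in(0,1]$ and $\sigma\ge0$, all initial states, and all errors satisfying Assumption \ref{a4} with $\omega=0$.
\end{enumerate}
\end{theorem}

\subsection{Strategy for stepsize selection}
If $G=\infty$, the iterates may diverge for all constant stepsizes (Section \ref{s5}). Decreasing stepsizes remove this obstruction. After finitely many iterations, \cite[Algorithm 1]{CL} enters its last phase. This phase consists of stages $j=0,1,\dots$, where stage $j$ performs $J_j$ iterations with stepsizes $\alpha_j,\ep_j$, and
\begin{equation}\label{stages}
\alpha_j=2^{-j/2}\alpha_0,\qquad\ep_j=2^{-3j/2}\ep_0,\qquad J_j=4^jJ_0 .
\end{equation}

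\begin{theorem}\label{strategy}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, where $G$ and $\sigma_*$ may be infinite. Run \eqref{vec} for finitely many iterations with arbitrary stepsizes, and then follow \eqref{stages} with $\alpha_0,\ep_0>0$ and
\begin{equation}\label{length}
2\mu\alpha_0\ep_0J_0>\log2 .
\end{equation}
Then there is a random point $x_\infty\in X_*$ such that
\[
\E f(\bar x(k))-f_*+\frac1N\sum_i\E\|x_i(k)-x_\infty\|^2=O(k^{-1/2}).
\]
\end{theorem}

On a fixed network, this extends the rate of \cite{RTM} from strongly convex local costs to a PL aggregate, and to both types of quantization.

\section{Sequential estimates}\label{s3}

In this section Assumptions \ref{a1}--\ref{a4} are in force. From now on we write $\gamma=\alpha\ep$ and $\nu=\gamma\mu$. All second moments are finite by induction on $k$. The first estimate separates the disagreement into a linear response, which is bounded agent by agent, and a remainder.

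\begin{prop}\label{cons}
Let $\ep\le1$ and $G,\sigma_*<\infty$, and put $\eta_l=\ep^2\max_j\|P^l\Pi Be_j\|^2$. There are numbers $q_k\ge0$, with $q_0\le\sqrt{U_0}+|s|_2$, such that
\begin{equation}\label{c1}
\Big[\E\Big(\frac1N\sum_i\|x_i(k)-\bar x(k)\|\Big)^2\Big]^{1/2}\le|s|_1+q_k,\qquad\sqrt{U_k}\le|s|_2+q_k,
\end{equation}
and
\begin{equation}\label{c2}
q_k\le(1-\ep\lambda)^kq_0+\frac{\alpha G}{\lambda}+\gamma L\sum_{l<k}(1-\ep\lambda)^l\cE_{k-1-l}+\omega\Big(\sum_{l<k}\eta_l\cE_{k-1-l}^2\Big)^{1/2}.
\end{equation}
\end{prop}

\begin{proof}
We have
\begin{equation}\label{noise}
\sigma+\omega\|x_j\|\le\sigma_*+\omega\dist(x_j,X_*),\qquad\frac1N\sum_j\dist(x_j,X_*)^2\le\dist(\x)^2 .
\end{equation}
Split $\xi_j=\xi_j'+\xi_j''$, where
\[
\xi_j'=\frac{\sigma_*}{\sigma_*+\omega\dist(x_j,X_*)}\,\xi_j
\]
and $0/0=0$. Each of the two families is conditionally independent and centered. Their conditional second moments are at most $\sigma_*^2$ and $\omega^2\dist(x_j,X_*)^2$, respectively. Define
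\[
\mathbf v(k)=-\alpha\mathbf d+\ep\sum_{l<k}P^l\Pi B\bxi'(k-1-l),\qquad\mathbf q(k)=\Pi\x(k)-\mathbf v(k),
\]
and $q_k=(\E\|\mathbf q(k)\|_N^2)^{1/2}$. Errors of different agents or different rounds are orthogonal in $L^2$. Therefore
\[
\E\|v_i(k)\|^2\le\alpha^2\|d_i\|^2+\sigma_*^2m_i\le s_i^2 .
\]
Minkowski's inequality gives \eqref{c1} and the bound on $q_0$.

Since $P\mathbf d=\mathbf d-\ep\mathbf g$ and $\Pi\mathbf g=\mathbf g$, we have
\[
\mathbf q(k+1)=P\mathbf q(k)-\gamma\Pi\big(\nabla F(\x(k))-\mathbf g\big)+\ep\Pi B\bxi''(k).
\]
We solve this recursion and apply Minkowski's inequality. Comparison with the gradients at a nearest minimizer gives $\|\nabla F(\x)-\mathbf g\|_N\le G+L\dist(\x)$. Together with \eqref{mix} and $\mathbf q(0)=\Pi\mathbf q(0)$, this yields the first three terms of \eqref{c2}. The last term follows from orthogonality in time and
\[
\ep^2\E\|P^l\Pi B\bxi''(t)\|_N^2=\frac{\ep^2}{N}\sum_j\|P^l\Pi Be_j\|^2\,\E\|\xi''_j(t)\|^2\le\eta_l\omega^2\cE_t^2 .\qedhere
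\]
\end{proof}

The second estimate concerns the average of the states.

\begin{lemma}\label{mean}
If $\gamma L\le1$, then
\[
A_{k+1}\le(1-\nu)A_k+\nu\kappa^2\,\E\Big(\frac1N\sum_i\|x_i(k)-\bar x(k)\|\Big)^2+\frac{\nu m_0}{N}\sum_jb_j^2\,\E\|\xi_j(k)\|^2 .
\]
\end{lemma}

\begin{proof}
We omit the argument $k$. Averaging \eqref{vec} gives
\begin{equation}\label{avg}
\bar x(k+1)=\bar x-\gamma D+\ep\tilde\xi,\qquad D=\frac1N\sum_i\nabla f_i(x_i),\quad\tilde\xi=\frac1N\sum_jb_j\xi_j .
\end{equation}
Put $Z=\frac1N\sum_i\|x_i-\bar x\|$, so that $\|D-\nabla f(\bar x)\|\le LZ$. By independence, the last term in the statement equals $\chi\ep^2\E\|\tilde\xi\|^2$.

Consider the choice \eqref{pl}. By smoothness,
\begin{equation}\label{descent}
\E[f(\bar x(k+1))|\cF_k]\le f(\bar x)-\gamma\langle\nabla f(\bar x),D\rangle+\frac{L\gamma^2}{2}\|D\|^2+\frac{L\ep^2}{2}\E[\|\tilde\xi\|^2|\cF_k].
\end{equation}
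Since $\gamma L\le1$, the two middle terms add up to at most
\[
-\frac\gamma2\|\nabla f(\bar x)\|^2+\frac\gamma2\|D-\nabla f(\bar x)\|^2\le-\nu(f(\bar x)-f_*)+\frac{\gamma L^2}{2}Z^2 .
\]
Subtracting $f_*$, multiplying by $2/\mu$ and taking expectations proves the claim.

For the choice \eqref{sc}, the map $x\mapsto x-\gamma\nabla f(x)$ is a contraction with factor $1-\nu$. Hence
\[
\|\bar x-\gamma D-x_*\|^2\le\big((1-\nu)\|\bar x-x_*\|+\nu\kappa Z\big)^2\le(1-\nu)\|\bar x-x_*\|^2+\nu\kappa^2Z^2 .
\]
The centered noise adds $\ep^2\E\|\tilde\xi\|^2$ to the expectation.
\end{proof}

\section{Proofs of the main theorems}\label{s4}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $\rho=1-\nu/8$ and $Y_k=7\rho^k\cE_0+12R$. Then $Y_t\le\rho^{t-k}Y_k$ for $t\le k$. Condition \eqref{step} gives
\begin{equation}\label{small}
\gamma L\le\frac{\ep\lambda}{4\kappa},\qquad\nu\le\frac{\ep\lambda}{4\kappa^2},\qquad1-\rho^2\le\frac\nu4\le\frac{\ep\lambda}{16}.
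\end{equation}
We prove $\cE_k\le Y_k$ by induction. The case $k=0$ is clear, so assume the bound at all times before $k$.

We first bound the two sums in \eqref{c2}. By \eqref{small},
\[
\gamma L\sum_{l\ge0}(1-\ep\lambda)^l\rho^{-l-1}=\frac{\gamma L}{\ep\lambda-\nu/8}\le\frac{8}{31\kappa}.
\]
Next, $\eta_{l+1}\le(1-\ep\lambda)\eta_l$, so $\sum_{l\ge t}\eta_l\le(1-\ep\lambda)^tm_*$. Using the identity $\rho^{-2l-2}=1+(1-\rho^2)\sum_{t=0}^l\rho^{-2t-2}$, we get
\[
\sum_{l\ge0}\eta_l\rho^{-2l-2}\le m_*\Big(1+\frac{1-\rho^2}{\ep\lambda-(1-\rho^2)}\Big)\le\frac{16}{15}m_* .
\]
Since $\frac8{31}+\frac1{10}\sqrt{16/15}<0.37$, it follows from \eqref{c2} and \eqref{rel} that
\begin{equation}\label{qb}
q_t\le\frac{\alpha G}{\lambda}+(1-\ep\lambda)^tq_0+\frac{0.37}{\kappa}Y_t\qquad(t\le k).
\end{equation}

Let $\pi_t=\nu(1-\nu)^{k-1-t}$ for $0\le t<k$. Iterating Lemma \ref{mean} and using \eqref{c1} and \eqref{noise}, we obtain
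\begin{equation}\label{master}
\begin{split}
\cE_k^2\le{}&(1-\nu)^kA_0+\sum_{t<k}\pi_t\kappa^2(|s|_1+q_t)^2\\
&+\sum_{t<k}\pi_tm_0(\sigma_*|b|_2+\omega Y_t)^2+(|s|_2+q_k)^2 .
\end{split}
\end{equation}
The weights satisfy $\sum_t\pi_t\le1$ and, by \eqref{small},
\[
\sum_{t<k}\pi_t(1-\ep\lambda)^{t}\le\frac{\nu(1-\nu)^k}{\ep\lambda-\nu}\le\frac{\rho^{2k}}{3\kappa^2},\qquad
\sum_{t<k}\pi_t\rho^{2(t-k)}\le\frac{\nu}{\rho^2-1+\nu}\le\frac43 .
\]

Insert \eqref{qb} in \eqref{master}. The right side becomes the squared Euclidean norm of a vector with $2k+2$ entries, which we write as a sum of three vectors. The first collects the terms containing $s$, $G$ or $\sigma_*$, and has norm at most $R$. The second collects the terms containing $A_0$ or $q_0$, and has norm at most
\[
\rho^k\big(A_0+\tfrac43q_0^2\big)^{1/2}\le1.16\,\rho^k(\cE_0+|s|_2).
\]
The third collects the terms containing some $Y_t$, and has norm at most
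\[
\Big(\tfrac43\big(0.37^2+\tfrac14\big)+0.37^2\Big)^{1/2}Y_k\le0.81\,Y_k .
\]
Since $|s|_2\le R$, we conclude that $\cE_k\le2.16R+1.16\rho^k\cE_0+0.81Y_k\le Y_k$.
\end{proof}

\begin{remark}\label{dep}
Suppose that the errors within one round are arbitrarily dependent. Then Theorem \ref{upper} holds with $m_1,\dots,m_N,m_*$ replaced by $\ep/\lambda$, $m_0$ by $\chi\ep/(\alpha\mu)$, and $|b|_2$ by $1$. Indeed, errors of different rounds remain orthogonal, so $\E\|\mathbf v(k)+\alpha\mathbf d\|_N^2\le\sigma_*^2\ep/\lambda$ by \eqref{mix}. This gives \eqref{c1}. Likewise \eqref{c2} holds with $\eta_l=\ep^2(1-\ep\lambda)^{2l}$, and in Lemma \ref{mean} we use $\|\tilde\xi\|\le\|\bxi\|_N$. The induction is unchanged.
\end{remark}

We turn to the lower bound. The idea is to let the noise and the heterogeneity keep the agents away from zero in directions of large curvature. A small nonconvex term converts this displacement into a force along one direction of small curvature. The large gradient in the former directions preserves the PL inequality.

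Assume \eqref{step} and $\chi=\kappa\ge8$. Let $S=P-\frac{\gamma L}{2}I$. This matrix preserves $\R\one$ and its orthogonal complement, so $\|S\|<1$ by \eqref{mix} and \eqref{small}. For a noise amplitude $a\ge0$ define $\mathbf z$, $\Sigma$ and $h\in\R^N$ by
\[
\mathbf z=S\mathbf z-\gamma\mathbf g,\qquad\Sigma=\ep^2a^2\sum_{l\ge0}S^lB(S^lB)^\top,\qquad h_i=(\|z_i\|^2+\Sigma_{ii})^{1/2}.
\]
The $z_i$ lie in the span of the $g_j$ and have zero sum.

\begin{lemma}\label{comp}
Let $s$ and $R$ be formed with $G=0$ and with $a$ in place of $\sigma_*$. Then $|s|_2\le2|h|_2$ and $R\le4\kappa|h|_1+2|h|_2$.
\end{lemma}

\begin{proof}
Consider the arrays with $N$ square summable rows
\[
\mathbf H=(\mathbf z,\ \ep aB,\ \ep aSB,\ \dots),\qquad\mathbf V=(-\alpha\mathbf d,\ \ep a\Pi B,\ \ep aP\Pi B,\ \dots).
\]
Their rows satisfy $\|H_i\|=h_i$ and $s_i\le\sqrt2\|V_i\|$. We have
\[
(I-W)(\mathbf z+\alpha\mathbf d)=-\frac{\alpha L}{2}\mathbf z,\qquad\Pi S^l-P^l\Pi=-\frac{\gamma L}{2}\sum_{t<l}P^{l-1-t}\Pi S^t .
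\]
In the first identity we use $\|(I-W)v\|\ge\lambda\|v\|$ for $v\perp\one$. In the second we use \eqref{mix} and Young's convolution inequality. This gives
\[
\|\Pi\mathbf H-\mathbf V\|_N\le\frac{\alpha L}{2\lambda}\|\mathbf H\|_N\le\frac{|h|_2}{8\kappa}.
\]
The average row $\bar H$ has norm at most $|h|_1$. Consequently,
\[
\kappa|s|_1\le\sqrt2\big(2\kappa|h|_1+\tfrac18|h|_2\big),\qquad|s|_2\le\tfrac98\sqrt2\,|h|_2 .
\]
Finally, $\one^\top S^lB=(1-\gamma L/2)^lb^\top$, so
\[
|h|_1^2\ge\|\bar H\|^2\ge\frac{\ep^2a^2|b|_2^2}{N\gamma L}=\frac{a^2|b|_2^2\,m_0}{\kappa^2}.
\]
Adding the resulting bounds for the three terms of $R$ proves the lemma.
\end{proof}

Choose numbers $0\le r_i\le h_i/2$, and let $\tau\in\R^N$ solve
\begin{equation}\label{tau}
\big((1+3\alpha\mu)I-W\big)\tau=\frac{\alpha L}{20}\,r .
\end{equation}
The matrix is invertible because $\|W\|\le1$. Averaging gives $\bar\tau=\kappa|r|_1/60$.

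Write $x=x_*+(u,y)$ with $u\in\R$ and $y\in\R^{n-1}$. We place $x_*$ and the $g_i$ in the $y$-space, with $x_*$ orthogonal to all $g_i$, and let $V_0$ be the span of these vectors. Define
\[
\phi(y)=1-(1-\|y\|^2)_+^2,\qquad\psi_i(u,y)=\frac{Lr_i^2}{20}\sin\Big(\frac{u-\tau_i}{r_i}\Big)\,\phi\Big(\frac{y}{r_i}\Big),
\]
with $\psi_i=0$ if $r_i=0$, and set
\begin{equation}\label{costs}
f_i(x)=\frac{3\mu}{2}u^2+\frac L4\|y\|^2+\langle g_i,y\rangle-\psi_i(u,y).
\end{equation}

\begin{lemma}\label{adm}
The costs \eqref{costs} satisfy Assumptions \ref{a1} and \ref{a2}, with $X_*=\{x_*\}$ and $\nabla f_i(x_*)=g_i$. Moreover,
\begin{equation}\label{force}
\nabla f_i(x)=\Big(3\mu\tau_i-\frac{Lr_i}{20},\ \frac L2y+g_i\Big)\qquad\text{if }u=\tau_i\text{ and }\|y\|\ge r_i .
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le\phi(y)\le\min\{1,2\|y\|^2\}\le2\|y\|$. The gradient $\nabla\phi(y)=4(1-\|y\|^2)_+\,y$ is $8$-Lipschitz and has norm at most $\min\{2,4\|y\|\}$. Hence $\sin(u)\phi(y)$ is $10$-smooth, and its gradient has norm at most $4\|y\|$. By scaling, $\psi_i$ is $\frac L2$-smooth and
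\[
|\psi_i|\le\frac{L}{10}\|y\|^2,\qquad\|\nabla\psi_i\|\le\frac L5\|y\| .
\]
Since $3\mu\le L/2$, each $f_i$ is $L$-smooth, and $\nabla f_i(x_*)=g_i$. The linear terms cancel in the average, so
\[
\frac{3\mu}{2}u^2+\frac{3L}{20}\|y\|^2\le f(x)\le\frac{3\mu}{2}u^2+\frac{7L}{20}\|y\|^2 .
\]
Thus $x_*$ is the only minimizer and $f_*=0$. Also, $\nabla f$ differs from the vector $(3\mu u,\frac L2y)$ by at most $\frac25$ of the norm of that vector. Using $L\ge8\mu$, we find
\[
\|\nabla f\|^2\ge\frac9{25}\Big(9\mu^2u^2+\frac{L^2}{4}\|y\|^2\Big)\ge3\mu^2u^2+\frac{7\mu L}{10}\|y\|^2\ge2\mu f .
\]
Formula \eqref{force} holds because $\phi=1$ and $\nabla\phi=0$ outside the open unit ball.
\end{proof}

Put $w_i=y_i-z_i$. Suppose that $u_i=\tau_i$ and $\|y_i\|\ge r_i$ for all $i$. By \eqref{tau} and \eqref{force}, the noiseless part of one step of \eqref{vec} is then
\begin{equation}\label{frozen}
(\tau,\mathbf w)\longmapsto(\tau,S\mathbf w).
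\end{equation}
We now show that the noise can maintain this situation.

\begin{prop}\label{trap}
Suppose that
\begin{equation}\label{amp}
\sigma+\omega(\|x_*\|^2+\tau_i^2)^{1/2}\ge a\qquad\text{for all }i,
\end{equation}
and let $\delta=(|\tau|_2^2+\frac14|h|_2^2)^{1/2}$. Then parts \textup{(1)} and \textup{(2)} of Theorem \ref{lower} hold with any number less than $\delta$ in place of $R/500$.
\end{prop}

\begin{proof}
(1) We may realize the errors of \eqref{dither} as $\xi_i(k)=(\sigma+\omega\|x_i(k)\|)\theta_i(k)$, where the $\theta_i(k)$ are independent and uniform on $[-\sqrt{3/n},\sqrt{3/n}]^n$. Start from $u_i(0)=\tau_i$ and from vectors $w_i(0)\perp V_0$ with Gram matrix $\Sigma$. Then $\cE_0^2\le\kappa(|\tau|_2^2+|h|_2^2)$ by \eqref{qg}.

Let $o(1)$ denote a quantity whose norm tends to zero in probability as $n\to\infty$. We claim that, for each fixed $k$:
\begin{itemize}
\item $u_i(k)=\tau_i+o(1)$;
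\item the projection of $w_i(k)$ onto $V_0$ is $o(1)$;
\item $\mathbf w(k)\mathbf w(k)^\top=\Gamma_k+o(1)$, where $\Gamma_k\succeq\Sigma$ is deterministic and independent of $n$.
\end{itemize}
This is true for $k=0$. Assume it for $k$. Then $\|y_i(k)\|^2$ tends to $\|z_i\|^2+(\Gamma_k)_{ii}\ge h_i^2$, so $\|y_i(k)\|\ge r_i$ with probability tending to one. Since the gradients are $L$-Lipschitz in every dimension, \eqref{frozen} holds up to $o(1)$. By \eqref{amp}, the amplitude $\sigma+\omega\|x_i(k)\|$ tends to a constant $a_i\ge a$.

The law of large numbers gives $\|\theta_i(k)\|\to1$, and $\E\langle\theta_i(k),v\rangle^2=\|v\|^2/n$ for each fixed $v$. By independence, the inner products of $\theta_i(k)$ with the other $\theta_j(k)$ and with all $w_j(k)$ are $o(1)$. So are its $u$-component and its projection onto $V_0$. The claim follows for $k+1$, with
\[
\Gamma_{k+1}=S\Gamma_kS^\top+\ep^2B\diag(a_i^2)B^\top\succeq S\Sigma S^\top+\ep^2a^2BB^\top=\Sigma .
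\]
Thus each $\dist(\x(k))$ converges in probability to a constant which is at least $\delta$. A union bound over $k\le T$ gives (1).

(2) For an integer $M$, choose orthonormal vectors $e_{j,t}\perp V_0$ in the $y$-space, indexed by $1\le j\le N$ and by $t$ modulo $M$. For arbitrary signs $\varsigma_j(t)$, $t\in\mathbb Z$, consider
\begin{equation}\label{series}
w_i(k)=\ep a\sum_{l\ge0}\sum_j(S^lB)_{ij}\,\varsigma_j(k-1-l)\,e_{j,k-1-l}.
\end{equation}
The terms with $l<M$ are mutually orthogonal, and the rest has norm at most $\ep a\sum_{l\ge M}\|S\|^l$. Hence $\|z_i+w_i(k)\|\to h_i$ as $M\to\infty$, uniformly in $k$ and in the signs. Fix $M$ so that this norm is always at least $h_i/2$, for every $i$.

We want agent $j$ to make the error $\pm a\,e_{j,k}$ at time $k$. To achieve this with a single mapping $Q$, append a variable $\zeta\in\R^2$ and add $\frac{\mu'}2\|\zeta\|^2$ to every cost. Here $\mu'\in[\mu,L]$ is chosen so that $P'=P-\gamma\mu'I$ is invertible. This preserves Assumptions \ref{a1} and \ref{a2}. Without noise in $\zeta$ we have $\boldsymbol\zeta(k)=(P')^k\boldsymbol\zeta(0)$.

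Take $\one$ as the first column of $\boldsymbol\zeta(0)$. The first coordinate of $\zeta_j(k)$ is then $(1-\gamma\mu')^k$, which determines $k$. Take the second column outside the countably many hyperplanes $\{v:(e_i-e_j)^\top(P')^kv=0\}$, $i\ne j$, $k\ge0$. Then the points $\zeta_j(k)$ are distinct for distinct pairs $(j,k)$. Define
\[
Q(x)=x\pm a\,e_{j,k}\qquad\text{if }\zeta=\zeta_j(k)\text{ and }\sigma+\omega\|x\|\ge a,
\]
with a fair random sign, and $Q(x)=x$ at all other points. This mapping satisfies \eqref{quant}.

Start from $u_i(0)=\tau_i$ and from \eqref{series} at $k=0$, with all signs at negative times equal to $1$. Suppose that $u_i(k)=\tau_i$ and that \eqref{series} holds at time $k$. Then $\|y_i(k)\|\ge h_i/2\ge r_i$, so \eqref{frozen} applies. Moreover $\|x_i(k)\|^2\ge\|x_*\|^2+\tau_i^2$, so by \eqref{amp} agent $i$ makes the error $\pm a\,e_{i,k}$. Both properties therefore hold at time $k+1$. By induction, $\dist(\x(k))\ge\delta$ for all $k$.
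\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For (1) and (2) we may assume $R>0$. Take $a=\sigma_*$ and $r=h/2$. Then \eqref{amp} holds, and
\[
\kappa|h|_1=120\,\bar\tau\le120\,\delta,\qquad|h|_2\le2\delta .
\]
Lemma \ref{comp} gives $R\le484\,\delta$, and Proposition \ref{trap} applies.

For (3) take $a=1$, and let $h_{\min}=\min_ih_i$. Every row of $S^lW$ has sum $(1-\gamma L/2)^l$. The Cauchy--Schwarz inequality therefore gives $h_{\min}^2\ge\ep^2/(N\gamma L)=m_0/\kappa^2$. In the transitive case the $h_i$ are equal, and so are the norms of the columns of $P^l\Pi W$. Hence $m_*=\frac1N\sum_{i=1}^Nm_i$, and Lemma \ref{comp} gives $h_{\min}\ge\sqrt{m_*}/2$.

Under either hypothesis of (3) we thus have $\omega\kappa h_{\min}\ge120$. Choose $r_i=h_{\min}/2$ for all $i$. Then $\tau_i=\kappa h_{\min}/120\ge1/\omega$. So \eqref{amp} holds and $\delta>0$, and Proposition \ref{trap} applies again.
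\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Statement (1) implies (2) by Theorem \ref{upper}, since $\cE_0^2\le\kappa\dist(\x(0))^2$ and $m_i\le\ep/\lambda\le\bar\alpha\ep/(\lambda\alpha)$ for $1\le i\le N$.

Assume (2). Let $Q$ be the identity, let $\sigma=0$ and $\ep=1$, and start all agents at one point $x$. If $x\in X_*$, then
\[
\alpha\|\nabla F(\x(0))\|_N=\|\Pi\x(1)\|_N\le\sqrt C\,\alpha .
\]
Hence $G<\infty$.

Now let $x$ be arbitrary. Fix $T>0$ with $Ce^{-cT}\le1/4$, put $k=\lceil T/\alpha\rceil$, and let $\alpha\to0$. Since $\|\x(t+1)\|_N\le(1+\alpha L)\|\x(t)\|_N+\alpha\|\nabla F(0)\|_N$, the iterates up to time $k$ are bounded uniformly in $\alpha$. By \eqref{mix}, it follows that $\|\Pi\x(t)\|_N=O(\alpha)$ for $t\le k$. Then \eqref{avg} gives
\[
\|\bar x(t+1)-x\|\le(1+\alpha L)\|\bar x(t)-x\|+\alpha\|\nabla f(x)\|+O(\alpha^2),
\]
and therefore $\|\bar x(k)-x\|\le L^{-1}e^{LT}\|\nabla f(x)\|+O(\alpha)$. On the other hand, (2) gives $\dist(\bar x(k),X_*)\le\frac12\dist(x,X_*)+O(\alpha)$. The triangle inequality and the limit $\alpha\to0$ yield
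\[
\dist(x,X_*)\le2L^{-1}e^{LT}\|\nabla f(x)\| .
\]
Since $f(x)-f_*\le\frac L2\dist(x,X_*)^2$, Assumption \ref{a2} holds with $\mu=Le^{-2LT}/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{strategy}]
We use the choice \eqref{pl}. Let $k_j$ be the first iteration of stage $j$, let $\nu_j=\mu\alpha_j\ep_j$, and set
\[
M_k=1+\max_{t\le k}\E\|\x(t)\|_N^2 .
\]
We first bound the error in terms of $M_k$, and then show that $M_k$ is bounded. Below, $C$ denotes constants independent of $j$ and $k$.

By \eqref{length} there is $\vartheta\in(0,1)$ with $\varrho:=e^{-2\vartheta\nu_0J_0}<1/2$. We consider only stages so late that $\ep_j\le1$ and $2\nu_j\le\ep_j\lambda$. Both $\E\|\nabla F(\x(k))\|_N^2$ and $\E\|\bxi(k)\|_N^2$ are at most $CM_k$. During stage $j$, \eqref{mix} and convexity of the square give
\begin{align*}
U_{k+1}&\le(1-\ep_j\lambda)U_k+\frac{\ep_j\alpha_j^2}{\lambda}\E\|\nabla F(\x(k))\|_N^2+\ep_j^2\E\|\bxi(k)\|_N^2\\
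&\le(1-\ep_j\lambda)U_k+C\ep_j2^{-j}M_k .
\end{align*}
In \eqref{descent} we use Young's inequality in the form $\langle\nabla f(\bar x),D\rangle\ge\vartheta\|\nabla f(\bar x)\|^2-C\|\Pi\x\|_N^2$, together with $\alpha_j^2\ep_j^2+\ep_j^2\le C\nu_j2^{-j}$. This yields
\[
A_{k+1}\le(1-2\vartheta\nu_j)A_k+C\nu_jU_k+C\nu_j2^{-j}M_k .
\]

Suppose that a nonnegative sequence satisfies $Z_{k+1}\le(1-p_j)Z_k+Cp_j2^{-j}M_k$ during stage $j$, where $2\vartheta\nu_j\le p_j\le1$. Since $M_k$ is nondecreasing,
\[
Z_k\le(1-p_j)^{k-k_j}Z_{k_j}+C2^{-j}M_k\qquad(k_j\le k\le k_{j+1}).
\]
As $\nu_jJ_j=\nu_0J_0$, the numbers $\hat Z_j=2^jZ_{k_j}/M_{k_j}$ satisfy $\hat Z_{j+1}\le2\varrho\hat Z_j+2C$, so they are bounded. Thus $Z_k\le C2^{-j}M_k$ throughout stage $j$. Applying this first to $U_k$ and then to $A_k$, we obtain
\begin{equation}\label{relative}
\cE_k^2\le C2^{-j}M_k\qquad(k_j\le k\le k_{j+1}).
\end{equation}

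Since $\nabla f$ vanishes on $X_*$, the vector $D$ in \eqref{avg} satisfies $\|D\|\le L\dist(\x)$. Sum \eqref{avg} from $k$ to $k'-1$, where $k_j\le k\le k'$. Using \eqref{relative} and the orthogonality of the errors, we get
\begin{equation}\label{cauchy}
\begin{split}
\big(\E\|\bar x(k')-\bar x(k)\|^2\big)^{1/2}&\le C\sqrt{M_{k'}}\Big[\sum_{l\ge j}J_l\alpha_l\ep_l2^{-l/2}+\Big(\sum_{l\ge j}J_l\ep_l^2\Big)^{1/2}\Big]\\
&\le C2^{-j/2}\sqrt{M_{k'}} .
\end{split}
\end{equation}
Together with \eqref{relative}, this implies $\sqrt{M_{k'}}\le\sqrt{M_{k_j}}+C2^{-j/2}\sqrt{M_{k'}}$ for all $k'\ge k_j$. Fixing $j$ with $C2^{-j/2}\le1/2$ shows that $\sup_kM_k<\infty$.

By \eqref{cauchy}, $\bar x(k)$ now converges in $L^2$ to some $x_\infty$. By \eqref{relative}, the limit lies in the closed set $X_*$ almost surely. The same two estimates bound the quantity in the theorem by $C2^{-j}$ during stage $j$. Since $k\le C4^j$ there, the proof is complete.
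\end{proof}

\section{Examples}\label{s5}

\subsection{Least squares of arbitrary rank}
The experiments of \cite{CL} use costs of the form $f_i(x)=\|C_ix-c_i\|^2$, and their theorem needs $\sum_iC_i^\top C_i$ to be invertible. Assumption \ref{a2} holds for any nonzero rank, with $\mu$ the smallest positive eigenvalue of $\frac2N\sum_iC_i^\top C_i$. Each $C_ix$ is constant on $X_*$, so $G=0$. Theorem \ref{upper} therefore applies to type 1 quantization, and Theorem \ref{strategy} applies to both types.

\subsection{Dependence on the network}
Let $W$ be symmetric with eigenvalues $1=\beta_1>\beta_2\ge\dots\ge\beta_N$, and let $\ep\le1/2$. Then
\[
\frac1N\sum_{i=1}^Nm_i\le\frac{\ep^2}{N}\sum_{j\ge2}\frac{1}{1-(1-\ep(1-\beta_j))^2}\le\ep\,\mathcal K,\qquad\mathcal K:=\frac1N\sum_{j\ge2}\frac1{1-\beta_j}.
\]
With \eqref{simple} this gives \eqref{new}. For the lazy random walk on the torus of dimension $1$, $2$ and $3$, the number $\mathcal K$ has order $N$, $\log N$ and $1$, respectively. It replaces $1/\lambda$, which has order $N^2$, $N$ and $N^{2/3}$.

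\subsection{Unbounded heterogeneity}
Let $N=2$, $W=\frac12\one\one^\top$, and
\[
f_1(u,y)=\tfrac12(u^2+y^2),\qquad f_2(u,y)=\tfrac12(u^2-y^2).
\]
Then $f=u^2/2$ satisfies Assumption \ref{a2}, but $G=\infty$. The expected $y$-coordinates are multiplied at each step by the symmetric matrix $P-\alpha\ep\diag(1,-1)$. Its Rayleigh quotient at $\one$ equals $1$, and $\one$ is not an eigenvector. So it has an eigenvalue larger than $1$. For every pair of positive constant stepsizes, the expected iterates thus diverge exponentially from almost every initial state. With the stepsizes of Theorem \ref{strategy}, the iterates converge in mean square from every initial state.

\begin{thebibliography}{99}

\bibitem{AKZ} H. Abbaszadehpeivasti, E. de Klerk and M. Zamani, Conditions for linear convergence of the gradient method for non-convex optimization, Optim. Lett. 17 (2023).

\bibitem{CL} W. Choi and M.-S. Lee, Convergence property of the quantized distributed gradient descent with constant stepsizes and an effective strategy for the stepsize selection, arXiv:2306.17481 (2023).

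\bibitem{DMR} T. T. Doan, S. T. Maguluri and J. Romberg, Distributed stochastic approximation for solving network optimization problems under random quantization, arXiv:1810.11568 (2018).

\bibitem{GS} R. M. Gray and T. G. Stockham, Dithered quantizers, IEEE Trans. Inform. Theory 39 (1993).

\bibitem{JO} A. Jadbabaie and A. Olshevsky, Scaling laws for consensus protocols subject to noise, IEEE Trans. Automat. Control 64 (2019).

\bibitem{KNS} H. Karimi, J. Nutini and M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition, ECML PKDD (2016).

\bibitem{KL} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich, A unified theory of decentralized SGD with changing topology and local updates, ICML (2020).

\bibitem{LM} E. G. Larsson and N. Michelusi, Unified analysis of decentralized gradient descent: a contraction mapping framework, IEEE Open J. Signal Process. (2025), arXiv:2503.14353.

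\bibitem{M} N. Michelusi, Decentralized gradient descent: bottleneck regimes and budget complexity, arXiv:2607.12172 (2026).

\bibitem{NO} A. Nedi\'c and A. Ozdaglar, Distributed subgradient methods for multi-agent optimization, IEEE Trans. Automat. Control 54 (2009).

\bibitem{RMHP} A. Reisizadeh, A. Mokhtari, H. Hassani and R. Pedarsani, An exact quantized decentralized gradient descent algorithm, IEEE Trans. Signal Process. 67 (2019).

\bibitem{RTM} H. Reisizadeh, B. Touri and S. Mohajer, Distributed optimization over time-varying graphs with imperfect sharing of information, arXiv:2106.08469 (2021).

\bibitem{SRCB} S. Sarkar, A. Raghuvanshi, K. Chakrabarti and M. Baranwal, Quantized stochastic primal-dual methods for distributed optimization under relaxed global geometry, arXiv:2606.11339 (2026).

\bibitem{VMD} L. Versini, P. Mangold and A. Dieuleveut, Tight analysis of decentralized SGD: a Markov chain perspective, arXiv:2601.07021 (2026).

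\bibitem{XKK} R. Xin, U. A. Khan and S. Kar, An improved convergence analysis for decentralized online stochastic non-convex optimization, IEEE Trans. Signal Process. 69 (2021).

\bibitem{YZ} X. Yi, S. Zhang, T. Yang, T. Chai and K. H. Johansson, Communication compression for distributed nonconvex optimization, IEEE Trans. Automat. Control 68 (2023).

\end{thebibliography}

\end{document}
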